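# Convexity of Fixed Point Sets of Quasi-Strict Pseudocontractions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a $\tau$-quasi-strict pseudocontraction ($0\le\tau<1$), defined by the squared-norm inequality on a closed convex subset of a Banach space, must have a convex fixed point set. We prove convexity for continuous mappings in reflexive, strictly convex spaces whenever $\tau$ is less than an asymptotic convexity constant of the space. Together with counterexamples, this gives the exact ranges in the classical spaces. For continuous mappings, every $\tau<1$ is allowed in finite-dimensional strictly convex spaces and in $\ell^p$ with $1<p\le2$. In $L^p[0,1]$ with $1<p<2$, the range is $\tau\le p-1$. In $\ell^p$ and $L^p[0,1]$ with $2<p<\infty$, only $\tau=0$ is allowed. As an application, we obtain a strongly convergent method, with possibly nonconvex subproblems, for the generalized split feasibility problem with a continuous $\tau$-quasi-strict pseudocontraction on $\ell^p$, $1<p\le 2$.

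**Keywords:** quasi-strict pseudocontraction; demicontractive mapping; fixed point set; asymptotic uniform convexity; generalized split feasibility problem

**MSC:** 47H09; 47H10; 46B20; 47J25

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, $B\subset E_1\times E_1^*$ a maximal monotone operator, $A:E_1\to E_2$ a bounded linear operator, and $T:E_2\to E_2$ a mapping with fixed point set $F(T)$. The generalized split feasibility problem, studied in Hilbert spaces by Takahashi, Xu and Yao [1], reads
$$(GSFP)\qquad\text{Find a point of }\ \Omega:=\{b\in B^{-1}0: Ab\in F(T)\}.$$

In 2020, Zi, Ma and Du [2] proposed an algorithm converging to the generalized projection $\Pi_\Omega u$ of a given point $u$. They assume that $F(T)\neq\emptyset$ and
$$\|Tx-q\|^2\le\|x-q\|^2+\tau\|x-Tx\|^2\quad\text{for all }x\text{ and all }q\in F(T).\tag{1}$$
This condition comes from Hilbert spaces, where it is also called demicontractivity [3,4]. Tang et al. [5] had earlier used quasi-strict pseudocontractions for split problems in Banach spaces.

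The definition of $\Pi_\Omega u$ relies on the convexity of $\Omega$. For this, [2, Lemma 4] states that (1) makes $F(T)$ convex in any Banach space, with a reference to the Hilbert space paper [6]. For the theorems of [2] the Hilbert case suffices, because their bound on the smoothness constant forces the spaces to be Hilbert spaces (see Remark 1). The lemma nevertheless raises a question:

> For which Banach spaces and which $\tau<1$ does (1) force $F(T)$ to be convex?

In Hilbert spaces every $\tau<1$ does, since a suitable average of $T$ and the identity is quasi-nonexpansive (see, e.g., [7,8]). Dotson [9] settled $\tau=0$ in strictly convex spaces. The same midpoint argument covers small $\tau$ in 2-uniformly convex spaces. The structure theorems of Bruck [10] and Schöneberg [11] assume an inequality between arbitrary pairs of points, which (1) does not supply. We know of no earlier result on (1) outside Hilbert spaces that goes beyond the midpoint argument.

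We show that the answer depends on whether $T$ is continuous. The exact ranges of $\tau\in[0,1)$ in the classical spaces are as follows (Theorem 3).

| Space | All mappings | Continuous mappings |
|---|---|---|
| $\ell^p_n$ ($n\ge2$) and $\ell^p$, $1<p<2$ | $\tau\le p-1$ | every $\tau<1$ |
| $L^p[0,1]$, $1<p<2$ | $\tau\le p-1$ | $\tau\le p-1$ |
| $\ell^p_n$ ($n\ge2$), $2<p<\infty$ | $\tau=0$ | every $\tau<1$ |
| $\ell^p$ and $L^p[0,1]$, $2<p<\infty$ | $\tau=0$ | $\tau=0$ |

The reason is topological. For continuous mappings, Schauder's theorem makes a quadratic convexity estimate unnecessary in any fixed finite set of directions. In a reflexive, strictly convex space, such an estimate is needed only along weakly null sequences (Theorem 1). Theorem 2 gives a converse, up to a universal factor, in terms of the midpoint version of this estimate.

## 2. Preliminaries

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, $0\le\tau<1$ and $1<p<\infty$. The symbol $\rightharpoonup$ denotes weak convergence.

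**Definition 1.** A mapping $T:C\to C$ is

- (i) a *$\tau$-quasi-strict pseudocontraction* if $F(T)\ne\emptyset$ and (1) holds on $C$;
- (ii) *demiclosed at zero* if $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $Tx=x$.

We call $\tau$ *admissible* for $E$ if $F(T)$ is convex for every $C$ and every $\tau$-quasi-strict pseudocontraction $T:C\to C$. We call it *admissible for continuous mappings* if this holds whenever $T$ is continuous.

**Definition 2.** Let $c(E)$, $a(E)$ and $\hat a(E)$ be the largest numbers $c,a,\hat a\in[0,1]$ such that, for all $x,v\in E$ and all sequences $v_n\rightharpoonup0$,
$$\tfrac12\big(\|x+v\|^2+\|x-v\|^2\big)-c\|v\|^2\ge\|x\|^2,$$
$$\liminf_{n}\big(\|x+v_n\|^2-a\|v_n\|^2\big)\ge\|x\|^2,$$
$$\liminf_{n}\big(\max_\pm\|x\pm v_n\|^2-\hat a\|v_n\|^2\big)\ge\|x\|^2.$$

It is known that $c(E)>0$ exactly when $E$ is 2-uniformly convex [13]. The other two constants measure asymptotic uniform convexity [14] and asymptotic midpoint uniform convexity [15] of power type 2. We use three elementary facts.

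- Always $a(E)\le\hat a(E)$. Equality holds if $E$ has a 1-unconditional basis, since then $\|x+v_n\|-\|x-v_n\|\to0$.
- If $\dim E<\infty$, then $a(E)=1$.
- If $p\le2$, then $a(\ell^p)=1$. This follows from $(s^p+t^p)^{2/p}\ge s^2+t^2$ and the standard relation
$$\|x+v_n\|^p-\|v_n\|^p\to\|x\|^p\qquad(v_n\rightharpoonup0\text{ in }\ell^p).\tag{2}$$

**Lemma 1** (see [16]). *If $Y$ is an infinite-dimensional normed space, there is a Lipschitz retraction of its closed unit ball onto its unit sphere.*

The next lemma records what the usual midpoint argument gives.

**Lemma 2.** *A $\tau$-quasi-strict pseudocontraction is bounded on bounded sets and has a closed fixed point set. Moreover, $\tau$ is admissible in each of these cases:*

- (A) *$\tau<c(E)$;*
- (B) *$\tau=0$ and $E$ is strictly convex;*
- (C) *$E=L^p(\mu)$, $p<2$ and $\tau\le p-1$.*

**Proof.** From (1) and $\|x-Tx\|\le\|x-q\|+\|Tx-q\|$ we get $\|Tx-q\|\le\frac{1+\tau}{1-\tau}\|x-q\|$. This gives the first sentence.

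It remains to show that $m\pm w\in F(T)$, with $w\neq0$, implies $d:=Tm-m=0$. By (1),
$$\|w\pm d\|^2\le\|w\|^2+\tau\|d\|^2,$$
which settles (A) and (B). In case (C), suppose that $d\ne0$, and let $s\ge t>0$ be the numbers $\|w\|,\|d\|$ in decreasing order. Hanner's inequality [17] and the nonnegativity of the coefficients $\binom p{2j}$ give
$$\frac{\|w+d\|^p+\|w-d\|^p}2\ge\frac{(s+t)^p+(s-t)^p}2\ge s^p\Big(1+\frac{p(p-1)}2\frac{t^2}{s^2}\Big).$$
Since $2/p>1$, it follows that $\max_\pm\|w\pm d\|^2>s^2+(p-1)t^2\ge\|w\|^2+\tau\|d\|^2$, a contradiction. $\square$

We also need a version of the Schauder projection for the weak topology.

**Lemma 3.** *Let $E$ be reflexive, $a=a(E)$, $W\subset E$ nonempty, bounded, closed and convex, $P\subset E$ finite, and $\varepsilon>0$. Consider the inequalities*
$$\|z-q\|^2+a\|x-z\|^2\le\|x-q\|^2+\varepsilon\quad\text{for all }q\in P.\tag{3}$$

- (A) *Each $z\in W$ has a relatively weakly open neighborhood $U_z\subset W$ such that (3) holds for all $x\in U_z$.*
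- (B) *There is a continuous $S:W\to W$ with relatively compact range such that (3) holds for all $x\in W$ with $z=Sx$.*

**Proof.** If (A) fails, then for some $q\in P$ the point $z$ lies in the weak closure of the set of $x\in W$ that violate the inequality for $q$. This set is relatively weakly compact, so by the Eberlein–Šmulian theorem it contains a sequence $x_n\rightharpoonup z$. That contradicts the definition of $a(E)$, applied to $z-q$ and $v_n=x_n-z$.

By weak compactness, finitely many sets $U_{z_i}$ cover $W$. They are also open in the norm topology of $W$. Take a norm-continuous partition of unity $(\varphi_i)$ subordinate to them, and put $Sx=\sum_i\varphi_i(x)z_i$. The left side of (3) is convex in $z$, so (B) follows. $\square$

## 3. Main Results

We begin with the convexity theorem. Its proof uses an approximate form of Browder's implicit scheme [18] and the minimal points of Beauzamy and Maurey [19].

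**Theorem 1.** *Let $E$ be reflexive and strictly convex, and let $T:C\to C$ be a continuous $\tau$-quasi-strict pseudocontraction with $\tau<a(E)$. Then $F(T)$ is closed and convex. Moreover, there is a retraction $R:C\to F(T)$, not asserted to be continuous, such that*
$$\|Ru-q\|\le\|u-q\|\quad\text{for all }u\in C,\ q\in F(T).\tag{4}$$

**Proof.** Write $a=a(E)$, and fix $q_0\in F(T)$ and $u\in C$. We first find a constant $N$ with the following property: for every $\alpha\in(0,1)$ and every finite $P$ with $q_0\in P\subset F(T)$, some $y=y_{P,\alpha}\in C$ satisfies
$$\|y-Ty\|^2\le N\alpha\quad\text{and}\quad\|y-q\|^2\le\|u-q\|^2+N\alpha\quad(q\in P).\tag{5}$$

**Step 1. An implicit equation.** Put $r=\|u-q_0\|$. Since $\tau<1$, there is $M\geq 0$ such that
$$m\ge0,\quad m^2\le r^2+\tau(m+r)^2+1\quad\Longrightarrow\quad m\le M.$$
Let $\Lambda=M+r+2$ and $D=\{y\in C:\|y-u\|\le\Lambda\}$. Let $\pi:C\to D$ be the radial retraction with center $u$.

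By Lemma 2, $W=\overline{\operatorname{conv}}\,T(D)\subset C$ is bounded. Take $S$ from Lemma 3(B) with $\varepsilon=\alpha^2$. The mapping
$$y\mapsto\pi\big(\alpha u+(1-\alpha)STy\big)$$
is a continuous self-mapping of $D$ with relatively compact range. By Schauder's theorem it has a fixed point $y$.

Set $z=STy$ and $v=Ty-z$. Then $y=\lambda u+(1-\lambda)z$ with $\alpha\le\lambda<1$, and $\lambda=\alpha$ unless $\|y-u\|=\Lambda$. By (3),
$$\|z-q\|^2+a\|v\|^2\le\|Ty-q\|^2+\alpha^2\quad(q\in P).\tag{6}$$

**Step 2. The radial retraction is inactive.** Note that $Ty-y=\lambda(Ty-u)+(1-\lambda)v$. From (1), the convexity of $\|\cdot\|^2$, the inequality $\tau\le a$ and (6), we obtain
$$\begin{aligned}\|Ty-q_0\|^2&\le\lambda\big(r^2+\tau\|Ty-u\|^2\big)+(1-\lambda)\big(\|z-q_0\|^2+\tau\|v\|^2\big)\\&\le\lambda\big(r^2+\tau\|Ty-u\|^2\big)+(1-\lambda)\|Ty-q_0\|^2+\alpha^2.\end{aligned}$$
Since $\alpha^2\le\lambda$, this yields
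$$\|Ty-q_0\|^2\le r^2+\tau\big(\|Ty-q_0\|+r\big)^2+1.$$
Hence $\|Ty-q_0\|\le M$, and (6) gives $\|z-q_0\|\le M+1$. Therefore $\|y-u\|\le\|z-u\|<\Lambda$. We conclude that $\lambda=\alpha$ and
$$\|Ty-y\|\le\|v\|+\alpha\Lambda.\tag{7}$$

**Step 3. Proof of (5).** Choose $N_0$ such that $\tau(s+t)^2\le\frac{a+\tau}2s^2+N_0t^2$ for all $s,t\ge0$, and put $N_1=N_0\Lambda^2+1$. For $q\in P$, convexity gives
$$\|y-q\|^2\le\alpha\|u-q\|^2+(1-\alpha)\|z-q\|^2.\tag{8}$$
Combining (6), (1), (7) and (8), we get
$$\alpha\|z-q\|^2+\frac{a-\tau}2\|v\|^2\le\alpha\|u-q\|^2+N_1\alpha^2.$$
Thus $\|z-q\|^2\le\|u-q\|^2+N_1\alpha$. Taking $q=q_0$ also gives $\|v\|^2\le2\alpha(r^2+N_1)/(a-\tau)$. Now (7) and (8) yield (5), with $N$ independent of $P$ and $\alpha$.

**Step 4. Minimal points are fixed.** Define the nonempty, bounded, closed and convex set
$$\Gamma(u)=\{x\in C:\|x-q\|\le\|u-q\|\text{ for all }q\in F(T)\}.$$
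We claim that $\Gamma(u)=\{u\}$ implies $Tu=u$.

Direct the pairs $(P,\alpha)$ by increasing $P$ and decreasing $\alpha$. By (5), the net $(y_{P,\alpha})$ is bounded, and all its weak cluster points lie in $\Gamma(u)$. If $\Gamma(u)=\{u\}$, the net therefore converges weakly to $u$. Apply Lemma 3(A) to a closed ball containing the net. For each $\varepsilon>0$ we eventually have
$$r^2+a\|y_{P,\alpha}-u\|^2\le\|y_{P,\alpha}-q_0\|^2+\varepsilon\le r^2+N\alpha+\varepsilon.$$
As $a>0$, the net converges to $u$ in norm. The claim follows from (5) and the continuity of $T$.

**Step 5. The retraction.** For $u\in C$, let $Ru$ be the point of $\Gamma(u)$ nearest to $q_0$. It exists and is unique by reflexivity and strict convexity. Every point of $\Gamma(Ru)$ lies in $\Gamma(u)$ and is at least as close to $q_0$ as $Ru$ is. Hence $\Gamma(Ru)=\{Ru\}$, and $Ru\in F(T)$ by Step 4. Inequality (4) holds by construction, and it implies $Ru=u$ for $u\in F(T)$.

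Finally, let $u$ lie on the segment between $q,q'\in F(T)$. By strict convexity, the closed balls with centers $q,q'$ and radii $\|u-q\|,\|u-q'\|$ meet only at $u$. So (4) gives $u=Ru\in F(T)$. $\square$

We turn to counterexamples. Each of them will satisfy an error bound
$$\operatorname{dist}(x,F(T))\le\text{const}\cdot\|x-Tx\|\quad(x\in E).\tag{9}$$
Thus each is demiclosed at zero whenever its fixed point set is weakly closed. All are built from a bounded mapping $\Phi$ of a subspace $Y$ into itself that satisfies
$$\|\Phi y-y\|\ge\sigma>0\quad(y\in Y).\tag{10}$$

**Lemma 4.** *Let $Y$ be a normed space.*

- (A) *If $0\neq v\in Y$, there is $\Phi:Y\to\{v,-v\}$ satisfying (10) with $\sigma=\|v\|$.*
- (B) *Let $\gamma:[1,\infty)\to Y$ be continuous, with $\liminf_{r\to\infty}\|\gamma(r)-y\|>\sigma>0$ for every $y\in Y$. Then there is a continuous $\Phi:Y\to\gamma([1,\infty))$ satisfying (10).*

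**Proof.** For (A), take whichever of $\pm v$ is farther from $y$. For (B), the open sets $V_n=\{y:\inf_{r\ge n}\|\gamma(r)-y\|>\sigma\}$ cover $Y$. Let $(\varphi_n)$ be a locally finite partition of unity subordinate to them, and put $r(y)=\sum_nn\varphi_n(y)$. If $n$ is the least index with $\varphi_n(y)>0$, then $y\in V_n$ and $r(y)\ge n$. So $\Phi y=\gamma(r(y))$ works. $\square$

**Lemma 5.** *Let $w\in E$ and $f\in E^*$ satisfy $\|w\|=\|f\|=f(w)=1$, and let $Y=\ker f$. Suppose that $\Phi:Y\to Y$ satisfies (10) and $\|w\pm\Phi y\|\le1+\beta$ for all $y$, where $0\le\beta\le\frac12$ and $24\beta\le\tau\sigma^2$. Then there is a $\tau$-quasi-strict pseudocontraction $T:E\to E$ with $F(T)=\{w,-w\}$ that satisfies (9). It is continuous if $\Phi$ is.*

**Proof.** Write $x=sw+y$ with $y\in Y$, and put $m=1-|s|$. Define
$$Tx=\begin{cases}s(1-\beta m)w+m\Phi(y/m),&|s|<1,\\ \operatorname{sign}(s)\,w,&|s|\ge1.\end{cases}$$
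Since $\Phi$ is bounded, $T$ is continuous if $\Phi$ is. We have $\|x\pm w\|\ge|s\pm1|$, so (1) holds for $q=\pm w$ when $|s|\ge1$.

By symmetry it remains to consider $0\le s<1$. With $h=\Phi(y/m)$,
$$\|Tx-w\|=\|m(h-w)-\beta msw\|\le m(1+2\beta),$$
$$\|Tx+w\|=\|m(h+w)+s(2-\beta m)w\|\le1+s+\beta m^2.$$
Therefore $\|Tx\pm w\|^2\le\|x\pm w\|^2+6\beta m^2$. The projection onto $Y$ along $w$ has norm at most 2, so $\|Tx-x\|\ge m\sigma/2$. This proves (1) for $q=\pm w$.

Also $\|Tx-w\|\le2m\le4\|Tx-x\|/\sigma$. Hence $\operatorname{dist}(x,\{\pm w\})\le(1+4/\sigma)\|x-Tx\|$ on $E$, which gives $F(T)=\{\pm w\}$ and (9). $\square$

**Theorem 2.** *Let $E$ be a Banach space and $0<\tau<1$.*

- (a) *If $\tau>600\,c(E)$, there is a $\tau$-quasi-strict pseudocontraction $T:E\to E$, demiclosed at zero, with exactly two fixed points.*
- (b) *If $\tau>600\,\hat a(E)$, there is a continuous mapping with the same properties.*

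**Proof.** Put $b=\tau/600$. In each part we choose a unit vector $w$, and then take $f$ and $Y$ as in Lemma 5.

(a) There are $w,h$ with
$$\tfrac12\big(\|w+h\|^2+\|w-h\|^2\big)<\|w\|^2+b\|h\|^2.\tag{11}$$
The left side is at least $\max\{\|w\|^2,\|h\|^2\}$. So $w,h\ne0$, and after scaling, $\|w\|=1$ and $\|h\|^2\le2$.

Write $h=sw+2v$ with $v\in Y$. Since $\|w\pm h\|\ge|1\pm s|$, (11) gives $s^2\le b\|h\|^2$. Thus $|s|\le\frac12$ and $\|v\|\ge\|h\|/4$.

Next write $\|w\pm h\|=1\pm s+\eta_\pm$ with $\eta_\pm\ge0$. Then (11) gives $\eta_++\eta_-\le2b\|h\|^2$, and so
$$\|w\pm v\|=\big\|\tfrac12(w\pm h)+\tfrac12(1\mp s)w\big\|\le1+b\|h\|^2.$$
Apply Lemmas 4(A) and 5 with $\sigma=\|v\|$ and $\beta=b\|h\|^2\le16b\sigma^2$.

(b) There are $w$, a sequence $v_n\rightharpoonup0$ and $\eta>0$ such that
$$\max_\pm\|w\pm v_n\|^2\le\|w\|^2+b\|v_n\|^2-\eta\quad\text{for all }n.$$
As in (a), $w\ne0$, and $\|v_n\|$ is bounded away from zero. Scale so that $\|w\|=1$. Since $f(v_n)\to0$, passing to a subsequence and adding a norm-null perturbation lets us assume
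$$v_n\in Y,\qquad\|v_n\|=t>0,\qquad\|w\pm v_n\|^2\le1+bt^2.$$
In particular $t^2\le2$.

Choose unit functionals $f_n$ with $f_n(v_n)=t$, and pass to a further subsequence with $|f_n(v_{n+1})|\le t/100$. For $0\le\lambda\le1$, put $\gamma(n+\lambda)=(1-\lambda)v_n+\lambda v_{n+1}$. Then
$$\|\gamma(n+\lambda)\|\ge t\max\{0.99-\lambda,\ 2\lambda-1\}\ge0.3t.$$
As $\gamma(r)\rightharpoonup0$, every $y\in Y$ satisfies
$$\liminf_{r\to\infty}\|\gamma(r)-y\|\ge\max\{\|y\|,\ 0.3t-\|y\|\}>t/7.$$
By convexity, $\|w\pm\gamma(r)\|\le1+bt^2/2$. Apply Lemmas 4(B) and 5 with $\sigma=t/7$ and $\beta=bt^2/2$, noting that $24\beta=588\,b\sigma^2$. $\square$

Lemma 2(A) and Theorems 1 and 2 give the following characterizations.

**Corollary 1.**

- (a) *Some $\tau>0$ is admissible for a Banach space $E$ if and only if $E$ is 2-uniformly convex.*
- (b) *Let $E$ be reflexive and strictly convex, with a 1-unconditional basis. Some $\tau>0$ is admissible for continuous mappings if and only if $a(E)>0$.*

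Exact constants require a second construction, which also lets us prescribe the fixed point set.

**Lemma 6.** *Let $E=X\oplus Y$ with closed subspaces satisfying $\|x+y\|\ge\|x\|$ for $x\in X$, $y\in Y$. Let $\Phi$ map $Y$ into its closed unit ball and satisfy (10). Suppose that, for some $\kappa>0$,*
$$\|x+\delta\Phi y\|^2\le\|x\|^2+\tau\sigma^2\delta^2\quad(x\in X,\ y\in Y,\ 0\le\delta\le\kappa\|x\|).\tag{12}$$
*Then every nonempty closed $K\subset X$ is the fixed point set of a $\tau$-quasi-strict pseudocontraction $T:E\to E$ satisfying (9). It is continuous if $\Phi$ is.*

**Proof.** For $z=x+y$, put $\delta=\kappa\operatorname{dist}(x,K)$ and
$$Tz=x+\delta\,\Phi(y/\delta),\tag{13}$$
with $Tz=x$ when $\delta=0$. The statement on continuity is clear, $T$ fixes $K$, and $\|Tz-z\|\ge\sigma\delta$. For $q\in K$ we have $\delta\le\kappa\|x-q\|$, so
$$\|Tz-q\|^2\le\|x-q\|^2+\tau\sigma^2\delta^2\le\|z-q\|^2+\tau\|Tz-z\|^2.$$
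Finally, $\operatorname{dist}(Tz,K)\le(1+\kappa^{-1})\delta\le(1+\kappa^{-1})\sigma^{-1}\|Tz-z\|$. This gives $F(T)=K$ and (9). $\square$

**Theorem 3.** *Let $0\le\tau<1$.*

- (a) *In $\ell^p_n$ ($n\ge2$), $\ell^p$ and $L^p[0,1]$, the admissible values are exactly $\tau\le p-1$ if $p<2$, and $\tau=0$ if $p>2$.*
- (b) *Every $\tau$ is admissible for continuous mappings in finite-dimensional strictly convex spaces and in $\ell^p$ with $p\le2$.*
- (c) *In $L^p[0,1]$ with $p<2$, $\tau$ is admissible for continuous mappings exactly when $\tau\le p-1$.*
- (d) *Let $E$ be $\ell^p$ or $L^p[0,1]$ with $p>2$, and let $\tau>0$. Every nonempty closed subset of $E$ is isometric to the fixed point set of a Lipschitz $\tau$-quasi-strict pseudocontraction $T:E\to E$.*
- (e) *Let $E=L^2([0,1];Z)$ for a Banach space $Z$. Every $\tau<c(Z)$ is admissible, and no $\tau>c(Z)$ is admissible for continuous mappings.*

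*Each failure of convexity occurs for a mapping that is defined on the whole space, is demiclosed at zero, and has exactly two fixed points.*

**Proof.** In (a), (c) and (e) we apply Lemma 6 with $X=\mathbb Rw$, $Y=\ker f$ and $K=\{\pm w\}$, where $\|w\|=\|f\|=f(w)=1$. We use the expansion
$$\Big(\frac{|1+\delta|^p+|1-\delta|^p}2\Big)^{2/p}=1+(p-1)\delta^2+O(\delta^4).\tag{14}$$

(a) Admissibility is Lemma 2. For the converse, take disjointly supported unit vectors $e_1,e_2$.

- If $p<2$, let $w=2^{-1/p}(e_1+e_2)$ and $v=2^{-1/p}(e_1-e_2)$. Then $\|w+\delta v\|^2$ is given by (14).
- If $p>2$, let $w=e_1$ and $v=e_2$. Then $\|w+\delta v\|^2=1+O(|\delta|^p)$.

In both cases $f(v)=0$. For $\tau$ outside the stated range, the mapping of Lemma 4(A) satisfies (12) with $\sigma=1$ and small $\kappa$.

(b) Here $a(E)=1$, so Theorem 1 applies.

(c) By (a), only $\tau>p-1$ needs attention. Choose $\sigma\in(0,1)$ with $\tau\sigma^2>p-1$. Let $w=1$, let $f$ be the integral, and put
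$$\gamma(r)(\omega)=\operatorname{sign}\sin\big(r(\omega-\tfrac12)\big).\tag{15}$$
Each $\gamma(r)$ takes the values $\pm1$ on sets of measure $\frac12$. The curve is continuous in $L^p$ by dominated convergence. Its integrals over intervals are $O(1/r)$, so $\int\gamma(r)y\to0$ for every $y\in L^1$. Hence
$$\|\gamma(r)-y\|_p\ge\int(\gamma(r)-y)\gamma(r)\to1.$$
Lemma 4(B) now provides a continuous $\Phi$. As $\|w+\delta\gamma(r)\|^2$ equals (14) for every $r$, condition (12) holds for small $\kappa$.

(d) Write $E=X\oplus_pY$, with $X$ and $Y$ isometric to $E$. Extend the retraction of Lemma 1 to $\varrho:Y\to Y$ by setting $\varrho(y)=y/\|y\|$ for $\|y\|\ge1$. Then $\Phi y=-\varrho(2y)$ is Lipschitz, say with constant $L$, and takes values in the unit sphere. Considering $\|y\|\le\frac12$ and $\|y\|\ge\frac12$ separately gives (10) with $\sigma=\frac12$. For $0\le\delta\le\kappa\|x\|$,
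$$\|x+\delta\Phi y\|^2=(\|x\|^p+\delta^p)^{2/p}\le\|x\|^2+\kappa^{p-2}\delta^2.$$
So Lemma 6 applies with $\kappa^{p-2}=\tau/4$ and any nonempty closed $K\subset X$.

It remains to see that (13) is Lipschitz. The expression $\delta\Phi(y/\delta)$ is $L$-Lipschitz in $y$. Let $0<\delta'\le\delta$. If $\|y\|\ge\delta$, then $\Phi(y/\delta)=\Phi(y/\delta')$. Otherwise $\delta'\|\Phi(y/\delta)-\Phi(y/\delta')\|\le L(\delta-\delta')$. Thus the expression is $(1+L)$-Lipschitz in $\delta\ge0$.

(e) Integrating the inequality that defines $c(Z)$ gives $c(E)\ge c(Z)$, so the first assertion is Lemma 2(A).

Let $c(Z)<\tau'<\tau$. There are $z\in Z$ and a unit vector $v\in Z$ such that, with $g(t)=\|z+tv\|^2$, the function $g(t)-\tau't^2$ is not convex. The right derivative $g'_+$ is nondecreasing, so its increments dominate the integral of its almost everywhere derivative. Hence at some $t_0$ it has a derivative less than $2\tau'$. For $w=z+t_0v$ and all small $\delta$,
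$$\tfrac12\big(\|w+\delta v\|^2+\|w-\delta v\|^2\big)\le\|w\|^2+\tau'\delta^2.\tag{16}$$
Since $\tau'<1$, we have $w\ne0$, and by homogeneity we may take $\|w\|=1$.

Let $w^*,v^*\in Z^*$ be norming functionals of $w,v$. Regard $w$ as a constant function, and let $f(y)=\int w^*(y)$. The curve $\gamma(r)v$, with $\gamma$ from (15), lies in $Y$, and $\|w+\delta\gamma(r)v\|_E^2$ equals the left side of (16). Also
$$\|\gamma(r)v-y\|_E\ge1-\int\gamma(r)\,v^*(y)\to1.$$
Apply Lemmas 4(B) and 6 with $\sigma^2=\tau'/\tau$. $\square$

**Remark 1.**

- (a) The smoothness constant $k$ of [2] is the constant in
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2,$$
where $J$ is the normalized duality mapping. If $k\le1/\sqrt2$, adding the inequalities for $\pm y$ gives one half of the parallelogram law. Substituting $(x+y,x-y)$ for $(x,y)$ gives the other half. So the spaces in [2, Theorem 1] are Hilbert spaces, and our examples do not contradict that theorem.
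- (b) No larger bound on $k$ suffices for [2, Lemma 4]. Give $Z=\mathbb R^2$ the norm $(\|\cdot\|_2^2+\varepsilon\|\cdot\|_4^2)^{1/2}$ with $\varepsilon>0$. Then $c(Z)=1/(1+\varepsilon)$, the extreme case being small increments along $e_2$ at $e_1$. Since $2k^2=3$ is valid for $\|\cdot\|_4$ [20], the value $2k^2=1+2\varepsilon$ is valid for $Z$ and for $L^2([0,1];Z)$. Theorem 3(e) gives continuous counterexamples in the latter space for $1/(1+\varepsilon)<\tau<1$.

## 4. Some Applications

### (I) Generalized split feasibility problem

Let $E_1$ be uniformly convex and uniformly smooth, and let $r>0$. Put
$$\psi(b,e)=\|b\|^2-2\langle b,Je\rangle+\|e\|^2,\qquad Q_r=(J+rB)^{-1}J.$$
If $\Omega$ is nonempty, closed and convex, then $\Pi_\Omega u$ is the unique minimizer of $\psi(\cdot,u)$ on $\Omega$. We use three known facts [21,22]:

- $B^{-1}0$ is closed and convex;
- $\psi(b,Q_re)\le\psi(b,e)$ for $b\in B^{-1}0$ and $e\in E_1$;
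- $\psi(b,e_n)\to0$ implies $e_n\to b$.

The following scheme adapts the shrinking projection method of Takahashi, Takeuchi and Kubota [23]. Its constraint sets need not be convex, and we make no claim about the cost of its steps. Theorem 1 is what ensures that all cluster points coincide.

**Theorem 4.** *Let $E_1$ be uniformly convex and uniformly smooth, and let $E_2$ be $\ell^p$ with $1<p\le2$ or a finite-dimensional strictly convex space. Let $T:E_2\to E_2$ be a continuous $\tau$-quasi-strict pseudocontraction with $\tau<1$, and assume $\Omega\ne\emptyset$. Given $u\in E_1$, set $C_1=E_1$ and*
$$\begin{cases}b_n\in\operatorname{argmin}_{b\in C_n}\psi(b,u),\qquad y_n=Ab_n,\\ H_n=\{z\in E_2:\|Ty_n-z\|^2\le\|y_n-z\|^2+\tau\|y_n-Ty_n\|^2\},\\ C_{n+1}=\{b\in C_n:Ab\in H_n,\ \psi(b,Q_rb_n)\le\psi(b,b_n)\}.\end{cases}$$
*Then $\Omega$ is closed and convex, the minimizers exist, and $b_n\to\Pi_\Omega u$ in norm for every choice of them.*

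**Proof.** The assertion about $\Omega$ follows from Theorem 1.

We show that $H_n$ is weakly sequentially closed. Only $\ell^p$ needs proof. Let $z_j\in H_n$ with $z_j\rightharpoonup z$, and pass to a subsequence with $\|z_j-z\|^p\to s$. By (2),
$$(\|Ty_n-z\|^p+s)^{2/p}-(\|y_n-z\|^p+s)^{2/p}\le\tau\|y_n-Ty_n\|^2.$$
If $\|Ty_n-z\|\le\|y_n-z\|$, then clearly $z\in H_n$. Otherwise the left side is nondecreasing in $s$, since $2/p\ge1$, and again $z\in H_n$.

The condition involving $\psi$ is affine in $b$. Hence each $C_n$ is weakly sequentially closed, and it contains $\Omega$. So the minimizers exist, and $\psi(b_n,u)$ increases to a limit $\mu\le\psi(\Pi_\Omega u,u)$. In particular $(b_n)$ is bounded.

Let $b_{n_j}\rightharpoonup b$. Then $b\in\bigcap_nC_n$, so $\psi(b,u)\ge\mu$. Weak lower semicontinuity gives equality. Thus $\|b_{n_j}\|\to\|b\|$, and $b_{n_j}\to b$ by uniform convexity.

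Passing to the limit in $Ab\in H_{n_j}$ gives $(1-\tau)\|TAb-Ab\|^2\le0$. Moreover, $\psi(b,Q_rb_{n_j})\le\psi(b,b_{n_j})\to0$, so $Q_rb_{n_j}\to b$. The elements $r^{-1}(Jb_{n_j}-JQ_rb_{n_j})\in BQ_rb_{n_j}$ tend to zero, whence $0\in Bb$.

Therefore $b\in\Omega$ and $\psi(b,u)\le\psi(\Pi_\Omega u,u)$, which forces $b=\Pi_\Omega u$. Every subsequence of $(b_n)$ thus has a further subsequence converging in norm to $\Pi_\Omega u$. $\square$

### (II) Split feasibility problem

In [2], a constraint $Ab\in Q$ is treated by regarding the metric projection $P_Q$ as a quasi-strict pseudocontraction. Inequality (4) shows that, outside Hilbert spaces, even a triangle may admit no continuous mapping of this kind.

**Corollary 2.** *Let $E$ be $\ell^p_n$ with $n\ge3$ and $p\ne2$, or $\ell^p$ with $p<2$. Let $Q$ be the convex hull of the first three unit vectors $e_1,e_2,e_3$. For no $\tau<1$ is $Q$ the fixed point set of a continuous $\tau$-quasi-strict pseudocontraction $T:E\to E$.*

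**Proof.** The function $x\mapsto\sum_{i=1}^3\|x-e_i\|^p$ has the unique minimizer
$$u=t(e_1+e_2+e_3),\qquad t=\big(1+2^{1/(p-1)}\big)^{-1}.$$
If $T$ fixes $e_1,e_2,e_3$, then (4) forces $Ru=u$, so $Tu=u$. But $t\ne\frac13$, so $u\notin Q$. $\square$

## 5. Conclusions

We have determined exactly which $\tau<1$ force convex fixed point sets in $\ell^p_n$, $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, both with and without continuity. In a general reflexive, strictly convex space, every $\tau<a(E)$ is admissible for continuous mappings, and no $\tau>600\,\hat a(E)$ is. We have not determined the exact range between these two bounds for arbitrary spaces.
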